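# A short proof of the local oracle property in hierarchical heterogeneity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In hierarchical heterogeneity analysis, one set of regression coefficients divides subjects into subgroups, and another divides them into nested sub-subgroups. Ren et al. (2022) estimate both levels by concave fusion and establish a consistency theorem. This note gives a short, self-contained proof of that theorem, understood as a statement about a local minimizer. The proof uses two second moments and one expansion of the objective function. It assumes separated groups, sufficiently large tuning parameters, a penalty such as MCP or SCAD, and eigenvalue and size bounds on the design. The regularity conditions are implied by the standard ones for concave fusion, but have not been checked against the original supplement. The errors need only a finite variance, and no logarithmic factor is needed in the tuning condition or the rate. An example shows that the theorem does not extend to the global minimizer.

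**KEYWORDS**
hierarchy, local minimizer, oracle property, penalized fusion, supervised heterogeneity analysis

## 1 | INTRODUCTION

Patients with the same cancer can differ in how an outcome depends on their covariates, and such differences can occur at more than one resolution. Working with two types of histopathological imaging features, Ren et al. (2022) let the first type define subgroups and the second define nested sub-subgroups. Their Theorem 1 states that a two-level fusion penalty recovers the numbers of groups, the memberships, and the coefficients. The aim of this note is to prove that theorem by elementary means.

The theory of concave fusion for subgroup analysis goes back to Ma and Huang (2017) and Ma et al. (2020), and Ren et al. name the former as a source of their argument. The strategy is to show that the oracle estimator, that is, least squares with the true groups, is a local minimizer. The established proof first bounds the oracle error by sub-Gaussian tail and union bounds. It then averages each nearby parameter within groups and makes two comparisons, one between the average and the oracle and one between the parameter and its average. The second comparison needs a mean value expansion and gradient bounds that are uniform over a neighborhood. An auxiliary comparison point is still used in recent work on fusion (Yoshida et al., 2026). Heavy-tailed errors have been accommodated by changing the loss function (Xu et al., 2026).

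Several ingredients below are borrowed. The oracle strategy follows Ma and Huang (2017), as does the rewriting of a within-group sum in terms of pairwise differences. In dual form, the same rewriting supplies the subgradients used to prove recovery for convex clustering (Panahi et al., 2017; Sun et al., 2021) and the network lasso (Yagishita and Gotoh, 2020). Expanding once around an oracle fit is familiar in variable selection, where Shin and Park (2026) provide a recent example.

The present argument is simpler than the established one in three respects. First, it works only at the oracle fit, so it needs no auxiliary point, mean value theorem, or uniform gradient bound. Second, its probabilistic part reduces to Markov's inequality for two second moments. This also removes the tail assumption and the logarithm. Third, the hierarchy requires no separate theory, as one identity handles both levels.

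## 2 | METHODS

Consider the model

$$y_i=x_i^\top\beta_i^*+z_i^\top\gamma_i^*+\epsilon_i,\qquad i=1,\dots,n,$$

where $x_i\in\mathbb R^q$ and $z_i\in\mathbb R^p$ are fixed. The errors are independent with mean zero and a fixed variance $\sigma^2<\infty$. The distinct values of $\beta_i^*$ partition the subjects into subgroups $\mathcal G_1^*,\dots,\mathcal G_{K_1}^*$, and those of $\gamma_i^*$ partition them into sub-subgroups $\mathcal T_1^*,\dots,\mathcal T_{K_2}^*$. Each sub-subgroup lies in one subgroup. Write

$$N=\min_k|\mathcal T_k^*|,\qquad d=K_1q+K_2p.$$

Here $N$ is the $|\mathcal T_{\min}|$ of Ren et al. By nesting, every group at either level has at least $N$ members. With $\|\cdot\|$ the Euclidean norm, the minimal gaps are

$$b_1=\min_{\gamma_j^*\ne\gamma_m^*}\|\gamma_j^*-\gamma_m^*\|,\qquad b_2=\min_{\beta_j^*\ne\beta_m^*}\|\beta_j^*-\beta_m^*\|,$$

where an empty minimum is $+\infty$. The dimensions, groups, coefficients, and tuning parameters may all depend on $n$. We write $s_n\gg t_n$ when $t_n/s_n\to0$.

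### 2.1 | Penalized estimation

For a penalty function $P$ and $\lambda_1,\lambda_2>0$, the objective function of Ren et al. is

$$
\begin{aligned}
Q(\beta,\gamma)={}&\frac12\sum_{i=1}^n(y_i-x_i^\top\beta_i-z_i^\top\gamma_i)^2\\
&+\sum_{j<m}P\Big(\sqrt{\|\beta_j-\beta_m\|^2+\|\gamma_j-\gamma_m\|^2},\lambda_1\Big)+\sum_{j<m}P\big(\|\beta_j-\beta_m\|,\lambda_2\big).
\end{aligned}\tag{2.1}
$$

An estimate $(\widehat\beta,\widehat\gamma)$ defines $\widehat K_1$ subgroups $\widehat{\mathcal G}_k$ through the distinct values of $\widehat\beta_i$. Likewise, it defines $\widehat K_2$ sub-subgroups $\widehat{\mathcal T}_k$ through those of $\widehat\gamma_i$.

Stack the $K_1$ distinct values of $\beta_i^*$ and the $K_2$ distinct values of $\gamma_i^*$ into $\eta^*\in\mathbb R^d$. Then $y=U\eta^*+\epsilon$, where row $i$ of $U$ has $x_i^\top$ in the block for the subgroup of $i$, $z_i^\top$ in the block for its sub-subgroup, and zeros elsewhere. The *oracle estimator* assigns to each subject the corresponding two blocks of

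$$\widehat\eta=(U^\top U)^{-1}U^\top y.$$

### 2.2 | Statistical properties

Let $\psi_{\min}$ denote the smallest eigenvalue. Two conditions are used.

**Condition 1.** There is a constant $a>0$ such that, for each $\lambda>0$, $P(t,\lambda)$ is constant on $t\ge a\lambda$. In addition, $P(0,\lambda)=0$, and $P(t,\lambda)\ge\lambda t/2$ for all sufficiently small $t>0$.

**Condition 2.** There are constants $c,C>0$ such that

$$\psi_{\min}(U^\top U)\ge cN,\qquad \sum_{i=1}^n(\|x_i\|^2+\|z_i\|^2)\le Cnd.$$

Both follow from the standard conditions for concave fusion, (C1)–(C3) of Ma et al. (2020), written for the present model. There the penalty vanishes at zero, has right slope $\lambda$ at zero, and is flat beyond $a\lambda$. This gives Condition 1 and covers MCP (Zhang, 2010) and SCAD (Fan and Li, 2001). The design there satisfies the same eigenvalue bound, has normalized columns, and has $\max_i\|x_i\|=O(\sqrt q)$ and $\max_i\|z_i\|=O(\sqrt p)$. Either the column normalization or the row bounds give the second half of Condition 2. The remaining standard condition, sub-Gaussian errors, is not needed.

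**Theorem 1.** *Let Conditions 1 and 2 hold. Suppose that $b_1>(a+0.5)\lambda_1$, $b_2>(a+0.5)\lambda_2$, and $\min\{\lambda_1,\lambda_2\}\gg\sqrt{nd}/N$. Then, with probability tending to one, the oracle estimator $(\widehat\beta,\widehat\gamma)$ is a strict local minimizer of (2.1). It has the following properties.*

1. *(Numbers of groups)* $\mathrm{pr}(\widehat K_1=K_1,\ \widehat K_2=K_2)\to1$.
2. *(Memberships) Up to labeling,* $\mathrm{pr}(\widehat{\mathcal G}_k=\mathcal G_k^*\text{ and }\widehat{\mathcal T}_l=\mathcal T_l^*\text{ for all }k,l)\to1$.
3. *(Estimation error)* $\max_i\|\widehat\beta_i-\beta_i^*\|+\max_i\|\widehat\gamma_i-\gamma_i^*\|=O_p(\sqrt{d/N})$.

For comparison, put $\phi_n=\sqrt{nd\log n}/N$. Ren et al. assume the same two gap conditions, together with $\phi_n\to0$ and $\min\{\lambda_1,\lambda_2\}\gg\phi_n$. They conclude parts 1 and 2, and part 3 with rate $\phi_n$. For $n\ge3$,

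$$\sqrt{d/N}\le\sqrt{nd}/N\le\phi_n.$$

Theorem 1 therefore yields all three conclusions, with a weaker tuning requirement and a sharper rate. The proof is in Section A of the Supporting Information below.

One qualification applies. Ren et al. state their Conditions A.1–A.3 and their proof in a supplement that was not available for this note. We take those conditions to be the standard ones just described, and the comparison of proofs in Section 1 is with the scheme of Ma and Huang. The argument leaves room for variants, since bound (A.1) below holds for every $U$ of full column rank. Under their tuning condition, it gives their conclusions for any such design with

$$\operatorname{tr}\{(U^\top U)^{-1}\}=O(\phi_n^2),\qquad \sum_i(\|x_i\|^2+\|z_i\|^2)=O(nd\log n).$$

**Rationale** Near the oracle fit, the penalty between groups is flat, while the penalty within groups grows linearly in the pairwise differences. By the normal equations, the linear part of the loss depends only on those same differences, with coefficients divided by the group size. This division is strong enough that each subject's gradient can be bounded by the norm of the *entire* gradient. That norm is controlled by a second moment.

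### 2.3 | Additional exploration

Ren et al. introduce their estimator as an argmin, while part 3 of their theorem refers to a local minimum. We read all three parts as concerning that local minimum. The next result, proved in Section B of the Supporting Information, shows that the global reading is false.

**Proposition 1.** *There is a sequence of models with $K_1=K_2=2$, Gaussian errors, a bounded and normalized design, and MCP, that satisfies the assumptions of Theorem 1 as well as $\phi_n\to0$ and $\min\{\lambda_1,\lambda_2\}\gg\phi_n$. For this sequence, with probability tending to one, the global minimizer of (2.1) has $\widehat K_1=\widehat K_2=1$.*

## 3 | DISCUSSION

The local consistency of hierarchical fusion rests on the normal equations and on two features of the penalty, its corner at zero and its flat tail. Concavity and smoothness elsewhere play no part, and a finite error variance suffices. Stronger tail assumptions would still be useful for obtaining faster decay of the failure probability.

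Like the original result, Theorem 1 asserts that a good local minimizer exists. It does not show that a particular algorithm or tuning rule finds it. By Proposition 1, a general guarantee of that kind cannot come from global minimization under these assumptions alone.

## SUPPORTING INFORMATION

### A | Proof of Theorem 1

Put $\lambda=\min\{\lambda_1,\lambda_2\}$, and let $H$ be the orthogonal projection onto the column space of $U$. Define

$$e=\widehat\eta-\eta^*=(U^\top U)^{-1}U^\top\epsilon,\qquad r=y-U\widehat\eta=(I-H)\epsilon,\qquad R^2=\sum_ir_i^2(\|x_i\|^2+\|z_i\|^2).$$

**Step 1: two second moments.** Since $\mathrm{Cov}(\epsilon)=\sigma^2I$,

$$\mathrm E\|e\|^2=\sigma^2\operatorname{tr}\{(U^\top U)^{-1}\}\le\frac{\sigma^2d}{cN},\qquad \mathrm E\,r_i^2=\sigma^2(1-H_{ii})\le\sigma^2.$$

Each $\widehat\beta_i-\beta_i^*$ and each $\widehat\gamma_i-\gamma_i^*$ is a block of $e$, so part 3 follows. Let

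$$\mathcal E=\{\|e\|<\lambda/4,\ R<N\lambda/4\}.$$

By Markov's inequality,

$$\mathrm{pr}(\mathcal E^c)\le\frac{16\sigma^2}{\lambda^2}\Big[\operatorname{tr}\{(U^\top U)^{-1}\}+\frac1{N^2}\sum_i(\|x_i\|^2+\|z_i\|^2)\Big].\tag{A.1}$$

By Condition 2 and $N\le n$, this is at most $16\sigma^2(c^{-1}+C)\,nd/(N\lambda)^2$, which tends to zero. From now on, fix $n$ and a sample in $\mathcal E$.

**Step 2: the groups.** The oracle estimator is constant on the true groups. Across groups,

$$
\begin{aligned}
\|\widehat\gamma_j-\widehat\gamma_m\|&\ge b_1-2\|e\|>a\lambda_1&&\text{for $j,m$ in different sub-subgroups},\\
\|\widehat\beta_j-\widehat\beta_m\|&\ge b_2-2\|e\|>a\lambda_2&&\text{for $j,m$ in different subgroups}.
\end{aligned}\tag{A.2}
$$

This proves parts 1 and 2.

**Step 3: local minimality.** Move from the oracle estimator to $(\widehat\beta+u,\widehat\gamma+v)$, and set

$$S=\sum_i(x_i^\top u_i+z_i^\top v_i)^2,\qquad D=\sum_k\sum_{\substack{j<m\\ j,m\in\mathcal G_k^*}}\|u_j-u_m\|+\sum_k\sum_{\substack{j<m\\ j,m\in\mathcal T_k^*}}\|v_j-v_m\|.$$

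Consider first the penalty. For all sufficiently small $(u,v)$, the differences in (A.2) stay above $a\lambda_1$ and $a\lambda_2$. Hence the $\lambda_1$-terms across sub-subgroups and the $\lambda_2$-terms across subgroups do not change. Every other term vanishes at the oracle estimator, because subjects who share a sub-subgroup also share a subgroup. After a sufficiently small move, Condition 1 makes each such $\lambda_1$-term at least $\lambda\|v_j-v_m\|/2$ and each such $\lambda_2$-term at least $\lambda\|u_j-u_m\|/2$. The penalty therefore increases by at least $\lambda D/2$.

The loss changes by exactly

$$\frac S2-\sum_i(r_ix_i)^\top u_i-\sum_i(r_iz_i)^\top v_i.\tag{A.3}$$

If vectors $g_i$ sum to zero over a set $B$, then for any vectors $h_i$,

$$\sum_{i\in B}g_i^\top h_i=\frac1{|B|}\sum_{\substack{j<m\\ j,m\in B}}(g_j-g_m)^\top(h_j-h_m),\tag{A.4}$$

since the sum over pairs expands to $|B|\sum_Bg_i^\top h_i-(\sum_Bg_i)^\top(\sum_Bh_i)$.

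The normal equations $U^\top r=0$ say that $r_ix_i$ sums to zero over each subgroup and that $r_iz_i$ sums to zero over each sub-subgroup. Apply (A.4) with $(g_i,h_i)=(r_ix_i,u_i)$ on the subgroups and $(g_i,h_i)=(r_iz_i,v_i)$ on the sub-subgroups. In every case $|B|\ge N$ and $\|g_j-g_m\|\le2R$, so the two sums in (A.3) total at most $2RD/N$. Thus, for all sufficiently small $(u,v)$,

$$Q(\widehat\beta+u,\widehat\gamma+v)-Q(\widehat\beta,\widehat\gamma)\ \ge\ \frac S2+\Big(\frac\lambda2-\frac{2R}N\Big)D.$$

On $\mathcal E$ the coefficient of $D$ is positive, so the right side is positive unless $D=S=0$. If $D=0$, then $u$ is constant on subgroups and $v$ on sub-subgroups, and $S=\|Uw\|^2$, where $w$ stacks their common values. As $U$ has full column rank, $S=0$ then forces $(u,v)=0$. The oracle estimator is therefore a strict local minimizer. ∎

### B | Proof of Proposition 1

Let $n$ be large and even, and let $N=2\lceil n^{2/3}/2\rceil$. Take $p=q=1$, $x_i=1$, $z_i=(-1)^i$, and Gaussian errors with $\sigma=0.1$. Set $(\beta_i^*,\gamma_i^*)=(4,4)$ for $i\le N$ and $(0,0)$ otherwise. Use MCP with $a=3$ and $\lambda_1=\lambda_2=1$, so that

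$$P(t,1)=\int_0^t(1-s/3)_+\,ds\ \ge\ f(t):=\tfrac12\min\{t,3\}.$$

Here $U^\top U=\operatorname{diag}(N,n-N,N,n-N)$, $b_1=b_2=4>3.5$, and $\phi_n\to0$. All the stated assumptions hold.

Since $\|\mathrm Ey\|\le8\sqrt N=o(\sqrt n)$, we have $\|y\|/\sqrt n\to0.1$ in probability. With probability tending to one, therefore, $Q(0)=\|y\|^2/2\le n/128$. Work on this event.

Write $\theta_i=(\beta_i,\gamma_i)$. Take any $\theta$ with $Q(\theta)\le Q(0)$ whose diameter $\Delta=\max_{j,m}\|\theta_j-\theta_m\|$ is positive, and let $j,m$ attain it. As $f$ is nondecreasing and subadditive, each $i\ne j,m$ satisfies

$$f(\|\theta_i-\theta_j\|)+f(\|\theta_i-\theta_m\|)\ge f(\Delta).$$

Counting also the pair $j,m$, the penalty is at least $(n-1)f(\Delta)\ge n\min\{\Delta,3\}/4$. It is also at most $n/128$. Hence $\Delta\le1/32$, and the penalty is at least $n\Delta/4$.

Now replace every $\theta_i$ by $\theta_1$. The penalty becomes zero, and the vector of fitted values moves by at most $\sqrt{2n}\,\Delta$. The residual vector at $\theta$ has norm at most $\sqrt{2Q(\theta)}\le\sqrt n/8$. The loss thus increases by at most

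$$\frac{\sqrt n}{8}\sqrt{2n}\,\Delta+n\Delta^2\le\Big(\frac{\sqrt2}8+\frac1{32}\Big)n\Delta<\frac{n\Delta}4,$$

so $Q$ strictly decreases.

Every point with unequal $\theta_i$ is therefore strictly worse than some point with all $\theta_i$ equal, either $0$ or the point just constructed. Among points with all $\theta_i$ equal, $Q$ is uniquely minimized by the pooled least squares fit. This fit is the global minimizer, and it has $\widehat K_1=\widehat K_2=1$. ∎
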